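# DERIVING VAPNIK–CHERVONENKIS CLASSES BY INFINITELY MANY OPERATIONS

Claude

*Autonomous unpublished manuscript*

We ask which VC classes can be built from simpler ones when infinite unions and intersections are allowed. Every stable class, for instance the class of lines in the plane over any field, can be obtained from countably many chains. In contrast, for every infinite cardinal $\mu$ there is a real closed field $K$ such that the lower half-spaces of $K^d$, a class of index $d$, cannot be obtained from $\mu$ classes of smaller index. We also determine which classes given by one real polynomial inequality can be obtained from countably many chains over every real closed extension of $\mathbb R$.

**Notations and definitions.** A *class* on a set $I$ is a family $\mathcal F\subset 2^I$. Its *index* (VC dimension) is the supremum of the sizes of the finite sets that it shatters. A *chain* is a class linearly ordered by inclusion. We write $\mathcal F'$ for the class of complements of members of $\mathcal F$, and

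$$\bigvee_i\mathcal G_i=\Big\{\bigcup_i B_i: B_i\in\mathcal G_i\Big\},\qquad \bigwedge_i\mathcal G_i=\Big\{\bigcap_i B_i: B_i\in\mathcal G_i\Big\}.$$

A *$k$-chain* is the result of applying $\bigwedge$ to $k$ chains. A set *separates* two points if it contains exactly one of them.

We work in ZFC, and $\mu$ is always an infinite cardinal. Given a collection of classes on $I$, close it under $'$ and under $\bigvee,\bigwedge$ applied to at most $\mu$ classes at a time, repetitions being allowed. Any subclass of a class so obtained is *$\mu$-derivable* from the collection. For $\mu=\aleph_0$ we say *countably derivable*.

A *ladder* of length $m$ in $\mathcal F$ consists of points $x_1,\dots,x_m$ and sets $A_1,\dots,A_m\in\mathcal F$ such that $x_i\in A_j$ if and only if $i\le j$. A class is *stable* if its ladders have bounded length. The zero sets of a finite-dimensional linear space of functions, over any field, form a stable class, since a ladder of length $m$ yields a nonsingular triangular matrix of values of order $m-1$.

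For a real closed field $K$, let $\mathcal H_d(K)$ be the class of *lower half-spaces*

$$\{x\in K^d: x_d<a_0+a_1x_1+\dots+a_{d-1}x_{d-1}\},\qquad a_i\in K.$$

It is well known that this class has index $d$.

**Introduction.** Kwapień asked whether every VC class is contained in $\mathcal G_1\vee\dots\vee\mathcal G_k$ for some $k$ and some $k$-chains $\mathcal G_i$. Smoktunowicz [9] showed that the lines in $\mathbb R^2$ are a counterexample, and that no finite combination of classes of index 1 produces them. Her proof counts lines in a finite grid, so it gives no information about infinite combinations. This suggests a question which we have not found in the literature:

*Is every VC class countably derivable from chains, or at least from classes of some fixed index?*

For real lines and half-spaces the answer is trivially yes, because all open sets belong to $\bigvee_n\{\emptyset,U_n\}$, where $(U_n)$ is a countable base. This argument does not use the VC property, and it is unavailable on an abstract set or over a large field.

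We show that in general the answer is negative, for each index and each infinite number of operations (Theorem 1). In particular, there is a class of index 3 that cannot be obtained from classes of index 2, a point left open in [9]. Lines, planes and other algebraic families, however, can no longer serve as counterexamples. Every stable class has the representation proposed by Kwapień, with a countable union in place of a finite one (Theorem 2). Together, these results give an exact criterion for one polynomial inequality (Theorem 3).

The closest earlier work comes from set theory and model theory. Countable derivability of lines follows from the theorem of Erdős and Hajnal [4] that a graph without $K_{2,\aleph_1}$ has countable colouring number. Our proof of Theorem 2 extends their closure argument. Cohen and Shelah [3] represented models of stable theories by unary functions and predicates. Theorem 2 is in the same spirit, but it assumes stability of just one relation and gives an explicit formula.

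Kaplan and Shelah [7] mention a possible extension of [3] to dependent theories by means of orderings, and give examples in which the indiscernible sequences expected from it do not exist. Those examples concern types of tuples of all lengths, whereas Theorem 1 concerns one relation and its exact index. A tree of points at widely separated scales, similar to ours, is used in [7] to exclude homogeneous sequences. We use it to find them, by the ramification method of Erdős and Rado [5]. Related Ramsey theorems for finite colourings of pairs of points in the real plane are proved in [1].

**Half-spaces.** Our main result is the following.

THEOREM 1. *For every infinite cardinal $\mu$ there is a real closed field $K\supset\mathbb R$ such that, for every $d\ge1$, the class $\mathcal H_d(K)$ is not $\mu$-derivable from classes of index less than $d$.*

Fix $\mu$. A *pattern* is an infinite well-ordered set $\Lambda$ with a family $\mathcal S$ of partial functions from $\Lambda$ to $\{-1,1\}$. Call it *$d$-rich* if, for every colouring of the $d$-element subsets of $\Lambda$ with at most $2^\mu$ colours, there are a strictly increasing sequence $(\gamma_\xi)_{\xi<\mu^+}$ in $\Lambda$ and $\sigma\in\mathcal S$ such that:

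- the sequence is *homogeneous*, that is, all its $d$-element subsets have the same colour;
- $\sigma$ *alternates* on it, that is, $\sigma(\gamma_\xi)=1$ for even $\xi$ and $\sigma(\gamma_\xi)=-1$ for odd $\xi$.

The next lemma adapts the usual argument about alternation on indiscernible sequences (cf. [8], Ch. 2).

LEMMA. *Let $(\Lambda,\mathcal S)$ be $d$-rich, where $d\ge1$. Let $\mathcal F$ be a class on $I$ and let $p:\Lambda\to I$. Suppose that for each $\sigma\in\mathcal S$ some $A\in\mathcal F$ separates $p(\gamma)$ from $p(\gamma')$ whenever $\sigma(\gamma)=1$ and $\sigma(\gamma')=-1$. Then $\mathcal F$ is not $\mu$-derivable from classes of index less than $d$.*

Proof. Call a class *controlled* if there are classes $\mathcal G_i$, $i<\mu$, of index less than $d$ with the following property: for each member $A$ of the class one can choose $B_i\in\mathcal G_i$ so that any two points separated by $A$ are separated by some $B_i$.

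Two points separated by a union or an intersection are separated by one of its terms. Since $\mu\cdot\mu=\mu$, every class that is $\mu$-derivable from classes of index less than $d$ is therefore controlled.

Suppose that $\mathcal F$ is controlled. For $\gamma_1<\dots<\gamma_d$ in $\Lambda$ and $i<\mu$, choose a word $e_i\in\{0,1\}^d$ which is not of the form

$$\big(\chi_B(p(\gamma_1)),\dots,\chi_B(p(\gamma_d))\big),\qquad B\in\mathcal G_i,$$

where $\chi_B$ is the indicator of $B$. Give $\{\gamma_1,\dots,\gamma_d\}$ the colour $(e_i)_{i<\mu}$.

Take a homogeneous sequence $(\gamma_\xi)$, a function $\sigma$ alternating on it, and the corresponding sets $A$ and $B_i$. Each of the $\mu^+$ pairs $p(\gamma_\xi),p(\gamma_{\xi+1})$ with $\xi$ even is separated by some $B_i$. Hence one $B_i$ separates $d$ of these pairs. By picking one member of each pair, we can make $B_i$ produce any word of length $d$. This includes the word $e_i$ of the common colour, a contradiction. ∎

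A pattern is *realized* in $K^r$ if there are vectors $z_\gamma,w_\sigma\in K^r$ such that every $w_\sigma$ has last coordinate 1 and

$$\operatorname{sign}\langle w_\sigma,z_\gamma\rangle=\sigma(\gamma)\quad\text{whenever }\sigma(\gamma)\text{ is defined}.$$

PROPOSITION. *There are real closed fields $\mathbb R=K_0\subset K_1\subset\dots$ such that for each $d\ge0$ some $d$-rich pattern is realized in $K_d^{d+1}$. For $d\ge1$, all the vectors $z_\gamma$ can be taken to have first coordinate 1.*

Proof. For $d=0$, let $\Lambda=\mu^+$ and let $\mathcal S$ consist of the alternating function $\sigma$. Put $z_\gamma=\sigma(\gamma)$ and $w_\sigma=1$.

Suppose that a $d$-rich pattern $(\Lambda,\mathcal S)$ is realized in $K_d^{d+1}$. We may assume that $\Lambda$ is an ordinal $\lambda$, and then $\lambda\ge\mu^+$. Put $\delta=(2^{\#\lambda})^+$. Let $T$ be the set of all sequences $s$ of elements of $\lambda$ with length $|s|<\delta$, well-ordered so that shorter sequences come first. Write $s|\alpha$ for the initial part of $s$ of length $\alpha$. For $s\in T$ and $\sigma\in\mathcal S$ define a partial function on $T$ by

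$$\sigma_s(s|\alpha)=\sigma(s(\alpha))\qquad(\alpha<|s|,\ s(\alpha)\in\operatorname{dom}\sigma). \tag{1}$$

The new pattern is $T$ with all the functions $\sigma_s$.

*Realization.* Take an ordered abelian group $\Gamma$ containing a strictly increasing sequence $(g_\alpha)_{\alpha<\delta}$. The Hahn field $K_d((t^\Gamma))$ consists of formal series with well-ordered support. It is ordered by giving a series the sign of its first nonzero coefficient. Let $K_{d+1}$ be its real closure, and put

$$p(s)=-\sum_{\beta<|s|}t^{g_\beta}z_{s(\beta)}\in K_{d+1}^{d+1}.$$

For $\alpha$ as in (1), the series

$$\langle w_\sigma,\,p(s|\alpha)-p(s)\rangle=\sum_{\alpha\le\beta<|s|}t^{g_\beta}\langle w_\sigma,z_{s(\beta)}\rangle$$

has sign $\sigma(s(\alpha))$. Thus the vectors

$$z_s=(1,p(s)),\qquad w_{\sigma_s}=\big(-\langle w_\sigma,p(s)\rangle,\ w_\sigma\big)$$

realize the new pattern in $K_{d+1}^{d+2}$.

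*Richness.* Let $c$ colour the $(d+1)$-element subsets of $T$ with at most $2^\mu$ colours. We choose $b(0),b(1),\dots\in\lambda$ by transfinite recursion, writing $b_\alpha$ for the sequence of the first $\alpha$ choices.

Suppose that $b_\alpha$ is defined, where $\alpha<\delta$. Define an increasing sequence of ordinals $(\alpha_\gamma)$, the *route to $\alpha$*, as follows. The term $\alpha_\gamma$ is the least $\beta\le\alpha$ which exceeds all earlier terms and satisfies

$$c(E\cup\{b_\beta\})=c(E\cup\{b_\alpha\})\quad\text{for all $d$-element }E\subset\{b_{\alpha_\zeta}:\zeta<\gamma\}. \tag{2}$$

Until $\alpha$ has been chosen, $\beta=\alpha$ is admissible. Hence the route ends with $\alpha_{\ell(\alpha)}=\alpha$ for some ordinal $\ell(\alpha)$. If $\ell(\alpha)<\lambda$, put $b(\alpha)=\ell(\alpha)$. Otherwise stop the recursion.

Routes have two properties.

(i) The route to $\alpha_\gamma$ is $(\alpha_\zeta)_{\zeta\le\gamma}$, so $\ell(\alpha_\gamma)=\gamma$. Indeed, by (2), replacing $b_\alpha$ with $b_{\alpha_\gamma}$ does not change the colours required at any step $\zeta\le\gamma$. Induction on $\zeta$ shows that the same terms are chosen.

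(ii) The ordinal $\alpha$ is determined by $\ell(\alpha)$ together with the function

$$N\mapsto c(\{b_{\alpha_\zeta}:\zeta\in N\}\cup\{b_\alpha\})$$

on the $d$-element subsets of $\ell(\alpha)$. Indeed, if two ordinals give the same data, induction shows that their routes agree term by term, including the last term.

For $\ell(\alpha)<\lambda$ there are at most $\#\lambda\cdot(2^\mu)^{\#\lambda}=2^{\#\lambda}<\delta$ possibilities for the data in (ii). The recursion therefore stops at some $\alpha<\delta$, with $\ell(\alpha)\ge\lambda$.

Put $s=b_\alpha$ and $x_\gamma=s|\alpha_\gamma$ for $\gamma<\lambda$. By (i) we have $s(\alpha_\gamma)=\gamma$, so (1) gives

$$\sigma_s(x_\gamma)=\sigma(\gamma)\qquad(\sigma\in\mathcal S,\ \gamma\in\operatorname{dom}\sigma). \tag{3}$$

Give each $d$-element set $N\subset\lambda$ the colour $c(\{x_\gamma:\gamma\in N\}\cup\{s\})$. As the old pattern is $d$-rich, there are a homogeneous sequence $(\gamma_\xi)_{\xi<\mu^+}$ and a function $\sigma$ alternating on it. The sequence $(x_{\gamma_\xi})$ is increasing in $T$. By (2), the colour of any $d+1$ of its terms is unchanged when the last one is replaced by $s$. Hence it is homogeneous for $c$. By (3), $\sigma_s$ alternates on it. ∎

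Proof of Theorem 1. Let $K=\bigcup_dK_d$. For $d\ge1$, take the pattern from the Proposition and write $z_\gamma=(1,p(\gamma))$ with $p(\gamma)\in K^d$. The sets $\{x\in K^d:\langle w_\sigma,(1,x)\rangle<0\}$ are lower half-spaces, and they satisfy the hypothesis of the Lemma. ∎

**Deriving stable classes from chains.** In the next theorem there is no restriction on the size of the underlying set.

THEOREM 2. *For every $m$ there is $k$ such that each class $\mathcal F$ without a ladder of length $m$ satisfies $\mathcal F\subset\bigvee_{n=1}^\infty\mathcal G_n$ for some $k$-chains $\mathcal G_n$.*

Proof. The *depth*, or Littlestone dimension, of $C\subset\{0,1\}^X$ is defined recursively. It is at least 0 if $C\ne\emptyset$. It is at least $j+1$ if, for some $x$, both $\{f\in C:f(x)=0\}$ and $\{f\in C:f(x)=1\}$ have depth at least $j$.

Regard a relation $R\subset X\times Y$, with $X,Y$ nonempty and disjoint, as a zero-one matrix. Let $h(R)$ be the depth of its set of columns plus the depth of its set of rows. A lower bound for either depth is witnessed by a finite submatrix. By a theorem of Shelah (see Hodges [6]), if there is no ladder of length $m$, then both depths are bounded in terms of $m$.

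An *$h$-cell* is a set of the form

$$\{(x,y): f_0(x)=g_0(y),\ f_i(x)<g_i(y)\text{ for }1\le i\le h\},$$

where $f_i,g_i$ take values in a linearly ordered set depending on $i$. Singletons and $\emptyset$ are $h$-cells for every $h$. The preimage of an $h$-cell under a product of two maps is an $h$-cell. We also need the following observation.

$(*)$ If the sets $X_\alpha$ partition $X$, the sets $Y_\alpha$ partition $Y$, and each $D_\alpha$ is an $h$-cell in $X_\alpha\times Y_\alpha$, then $\bigcup_\alpha D_\alpha$ is an $h$-cell.

To see this, take for each $i$ the ordered sum of the target sets. The equation $f_0(x)=g_0(y)$ then forces $x$ and $y$ to have the same $\alpha$.

The sections $\{x:(x,y)\in D\}$ of an $h$-cell $D$ all belong to one $(h+2)$-chain, since an equation amounts to two weak inequalities. It is therefore enough to prove the following claim and apply it to the membership relation of $\mathcal F$:

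*If $h(R)\le h$, then $R$ is a countable union of $h$-cells.*

We use induction on $h$ and, for fixed $h$, on $\kappa=\#(X\cup Y)$. By the remark on preimages, we may assume that there are no repeated rows or columns. If $\kappa$ is countable, singletons suffice. Otherwise $X$ and $Y$ are both infinite, and $h\ge1$.

Let $C$ be the set of columns. Let $C^*$ be the set of its accumulation points in the compact space $\{0,1\}^X$; it is closed and nonempty. For each clopen $U$, if $C^*\cap U$ has depth at least $j$, then $C\cap U$ has depth at least $j+1$. For $j=0$ this holds because $C\cap U$ is infinite. The induction step follows by splitting $U$ at the point given by the definition of depth. Thus $C^*$ has smaller depth than $C$.

Consider $R^*=\{(x,f)\in X\times C^*:f(x)=1\}$. Every finite submatrix of $R^*$ occurs in $R$, so the depth of the rows does not increase. Hence $h(R^*)\le h-1$, and $R^*$ is a countable union of $(h-1)$-cells.

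Call $Z\subset X\cup Y$ *full* if it satisfies the following condition, as well as the one obtained by exchanging $X$ and $Y$: whenever $E\subset Z\cap X$ is finite and only finitely many $y\in Y$ have a column with given values on $E$, all these $y$ belong to $Z$.

Enumerate $X\cup Y$ in order type $\kappa$. For $\alpha<\kappa$, let $Z_\alpha$ be the least full set containing the first $\alpha$ elements. Then $\#Z_\alpha\le\#\alpha+\aleph_0<\kappa$, and $Z_\alpha=\bigcup_{\beta<\alpha}Z_\beta$ for limit $\alpha$. Let $r(z)$ be the least $\alpha$ with $z\in Z_\alpha$. It is zero or a successor.

Suppose that $r(y)=\alpha+1$. Since $Z_\alpha$ is full and $y\notin Z_\alpha$, on each finite subset of $Z_\alpha\cap X$ the column of $y$ agrees with infinitely many columns, and hence with a member of $C^*$. By compactness, some $y^*\in C^*$ agrees with it on all of $Z_\alpha\cap X$. If $r(y)=0$, choose $y^*\in C^*$ arbitrarily. Now

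$$R\cap\{r(x)<r(y)\}=\{(x,y):(x,y^*)\in R^*,\ r(x)<r(y)\},$$

which is a countable union of $h$-cells. By symmetry, so is $R\cap\{r(x)>r(y)\}$.

Finally, $r^{-1}(\alpha)$ has fewer than $\kappa$ elements. By the induction on $\kappa$, the part of $R$ with $r(x)=r(y)=\alpha$ is a union of $h$-cells $D_{\alpha,n}$, $n\in\mathbb N$. By $(*)$, each set $\bigcup_\alpha D_{\alpha,n}$ is an $h$-cell. The union of these countably many cells is $R\cap\{r(x)=r(y)\}$. ∎

**Polynomial inequalities.** Let $P\in\mathbb R[x,y]$, where $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_n)$. For a real closed field $K\supset\mathbb R$, let $\mathcal F_P(K)$ consist of the sets

$$\{x\in K^m:P(x,y)>0\},\qquad y\in K^n.$$

Call a polynomial *monic* if its leading coefficient in the degree-lexicographic order is 1. Let $\mathcal Q_P$ be the set of monic irreducible $Q\in\mathbb R[x]$ which take both signs on $\mathbb R^m$ and occur with odd multiplicity in some nonzero $P(\cdot,y)$, $y\in\mathbb R^n$. The degrees are bounded, so these are first order conditions on the coefficients. Thus $\mathcal Q_P$ is semialgebraic.

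We use standard facts from [2]: Tarski's transfer principle, semialgebraic choice, and decomposition into smooth cells. We also use the sign change criterion ([2], Theorem 4.5.1): an irreducible real polynomial which takes both signs divides every polynomial that vanishes on its real zeros.

THEOREM 3. *If $\dim\mathcal Q_P\le1$, then $\mathcal F_P(K)$ is countably derivable from chains for every real closed $K\supset\mathbb R$. If $\dim\mathcal Q_P\ge2$, then for every $\mu$ there is a real closed $K\supset\mathbb R$ such that $\mathcal F_P(K)$ is not $\mu$-derivable from classes of index at most 1.*

Proof. Let $\dim\mathcal Q_P\le1$, and let $\mathcal Q_P(K)$ be defined by the same conditions over $K$. Unless it is empty, $\mathcal Q_P$ is the image of a semialgebraic map $\tau\mapsto Q_\tau$ on $\mathbb R$. By transfer, the extension of this map takes $K$ onto $\mathcal Q_P(K)$.

There is $N$ such that, for every $x\in K^m$, the set $\{\tau:Q_\tau(x)>0\}$ is a union of at most $N$ points and intervals. Write it as $\bigcup_{j\le N}(L_j(x)\cap U_j(x))$, where $L_j(x)$ is an initial and $U_j(x)$ a final segment of $K$. As $\tau$ varies, the sets $\{x:\tau\in L_j(x)\}$ form a chain, and so do the sets $\{x:\tau\in U_j(x)\}$. Hence the class of sets $\{Q_\tau>0\}$ is obtained from finitely many chains.

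The zero sets of the polynomials $P(\cdot,y)$ form a stable class, to which Theorem 2 applies. Outside its zero set, $P(\cdot,y)$ has the sign of a constant times a product of at most $\deg P$ members of $\mathcal Q_P(K)$. So each member of $\mathcal F_P(K)$ is given by one of finitely many Boolean expressions in a zero set and some sets $\{Q_\tau>0\}$. If $\mathcal F_j$ are the classes given by these expressions, then

$$\mathcal F_P(K)\subset\bigvee_j\big(\mathcal F_j\wedge\{\emptyset,K^m\}\big).$$

This proves the first assertion.

Now let $\dim\mathcal Q_P\ge2$. We show that $P$ reproduces every finite configuration of points and half-planes. By semialgebraic choice and cell decomposition, there are an odd $e$ and polynomials $Q_\eta\in\mathcal Q_P$ and $S_\eta$, for $\eta=(\eta_1,\eta_2)$ near $0\in\mathbb R^2$, such that:

- $\eta\mapsto Q_\eta$ is a smooth immersion, and all $Q_\eta$ have the same leading monomial;
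- $\eta\mapsto S_\eta$ is continuous, and $Q_\eta$ does not divide $S_\eta$;
- $Q_\eta^eS_\eta=P(\cdot,y(\eta))$ for some $y(\eta)\in\mathbb R^n$.

Put $Q=Q_0$ and $V_i=\partial Q_\eta/\partial\eta_i|_{\eta=0}$. The polynomials $V_1,V_2$ are linearly independent, have degree at most $\deg Q$, and do not contain the leading monomial of $Q$. Hence $Q$ divides no nontrivial linear combination of them.

Let $D$ be a nonzero first partial derivative of $Q$, and consider the smooth semialgebraic hypersurface

$$Z=\{x\in\mathbb R^m: Q(x)=0,\ (S_0V_1D)(x)\ne0\}.$$

There is a point $x^0\in Z$ at which the restriction of $V_2/V_1$ to $Z$ has nonzero differential. Otherwise this function would take only finitely many values $c_j$ on $Z$, or none if $Z$ is empty. Then $S_0V_1D\prod_j(V_2-c_jV_1)$ would vanish on all real zeros of $Q$. Since $Q$ divides none of the factors, this contradicts the sign change criterion.

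As $V_1(x^0)\ne0$, near $(x^0,0)$ the equation $Q_\eta(x)=0$ is equivalent to $\eta_1=\varphi(x,\eta_2)$ with $\varphi$ smooth. As $S_0(x^0)\ne0$ and $e$ is odd, near this point we have

$$\operatorname{sign}P(x,y(\eta))=\iota\operatorname{sign}\big(\eta_1-\varphi(x,\eta_2)\big) \tag{4}$$

for a fixed $\iota\in\{-1,1\}$.

Put $v(x)=\varphi(x,0)$ and $u(x)=\partial_{\eta_2}\varphi(x,0)$. On $Z$ near $x^0$ we have $v=0$ and $u=-V_2/V_1$, while $dv=-dQ/V_1\ne0$ at $x^0$. Therefore $(u,v)$ is a submersion at $x^0$. Let $u_0=u(x^0)$ and $q=\frac12\partial^2_{\eta_2}\varphi(x^0,0)$.

Given a point $(s,t)\in\mathbb R^2$, choose for small $\varepsilon>0$ a point $x$, tending to $x^0$ as $\varepsilon\to0$, with

$$u(x)=u_0+\varepsilon s,\qquad v(x)=\varepsilon^2t.$$

Given a line with slope $a$ and intercept $b$, put

$$\eta_1=-\varepsilon au_0+\varepsilon^2(b+qa^2),\qquad \eta_2=-\varepsilon a.$$

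Taylor's formula in $\eta_2$ gives

$$\eta_1-\varphi(x,\eta_2)=\varepsilon^2(as+b-t)+o(\varepsilon^2). \tag{5}$$

For finitely many points and lines, (4) and (5) show that one small $\varepsilon$ makes $\iota P$ reproduce all the nonzero signs of $as+b-t$.

Take the 2-rich pattern $(\Lambda,\mathcal S)$ of the Proposition. By transfer, each finite part of it is realized by points and nonvertical lines of $\mathbb R^2$. Thus every finite subsystem of

$$\operatorname{sign}P(p(\gamma),y_\sigma)=-\iota\,\sigma(\gamma)\qquad(\sigma\in\mathcal S,\ \gamma\in\operatorname{dom}\sigma)$$

has a real solution in the unknowns $p(\gamma)$ and $y_\sigma$. By the compactness theorem, the whole system has a solution in an elementary extension $K$ of $\mathbb R$. The Lemma with $d=2$ completes the proof. ∎

For $P=1-(x_1-y_1)^2-(x_2-y_2)^2$ the set $\mathcal Q_P$ has dimension 2. The three theorems therefore give the following contrast between regions and their boundaries.

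COROLLARY. *Over every real closed field $K$, the lines and the unit circles in $K^2$ are countably derivable from chains. For each of the classes of lower half-planes and of open unit discs, there is a real closed field over which it is not countably derivable from classes of index at most 1.*

Remark. The construction of each $K_d$ uses only finitely many cardinal exponentiations, so the field in Theorem 1 can be taken of cardinality at most $\sup\{\mu,2^\mu,2^{2^\mu},\dots\}$. We have not determined the least size of a counterexample. In particular, we leave open whether every VC class on a set of cardinality $2^{\aleph_0}$ is countably derivable from chains.

## REFERENCES

[1] M. Balko, J. Kynčl, S. Langerman and A. Pilz, *Induced Ramsey-type results and binary predicates for point sets*, Electron. J. Combin. 24 (2017); arXiv:1705.01909.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

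[3] M. Cohen and S. Shelah, *Stable theories and representation over sets*, Math. Logic Quart. 62 (2016); arXiv:0906.3050.

[4] P. Erdős and A. Hajnal, *On chromatic number of graphs and set-systems*, Acta Math. Acad. Sci. Hungar. 17 (1966), 61–99.

[5] P. Erdős and R. Rado, *A partition calculus in set theory*, Bull. Amer. Math. Soc. 62 (1956), 427–489.

[6] W. Hodges, *Encoding orders and trees in binary relations*, Mathematika 28 (1981), 67–71.

[7] I. Kaplan and S. Shelah, *Examples in dependent theories*, J. Symbolic Logic 79 (2014); arXiv:1009.5420.

[8] P. Simon, *A Guide to NIP Theories*, Cambridge University Press, 2015.

[9] A. Smoktunowicz, *A remark on Vapnik–Chervonienkis classes*, Colloq. Math. 74 (1997), 93–98.
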